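# A Short Proof of the Stationary Point Theorem for the Implicit Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proved that a stationary point of the implicit Lagrangian with parameter $\alpha>1$ solves the nonlinear complementarity problem if the Jacobian of the mapping $F$ is positive definite at that point. We give a proof that uses only the chain rule and the orthogonality of the positive and negative parts of a vector. It needs no case analysis, projection inequality or fixed point characterization of solutions. The same calculation shows that the $P$-matrices are exactly the Jacobians for which the conclusion always holds.

**Key Words.** Nonlinear complementarity problem, implicit Lagrangian, stationary point, positive definite matrix, $P$-matrix.

## 1 Introduction

Given a mapping $F:R^n\to R^n$, the nonlinear complementarity problem asks for a point $x$ satisfying

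$$[\text{NCP}]\qquad x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0.$$

Let $z_+$ be the componentwise positive part of a vector $z$. For $\alpha>0$, the implicit Lagrangian of Mangasarian and Solodov [1] is

$$M_\alpha(x)=x^TF(x)+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\Big).\tag{1}$$

They showed that, when $\alpha>1$, this function is nonnegative and its zeros are the solutions of NCP. They also asked when a stationary point must be a solution. Yamashita and Fukushima gave the following answer. Throughout, a matrix $J$, not necessarily symmetric, is called positive definite if $z^TJz>0$ for all $z\ne0$.

**Theorem 1.1** [2, Theorem 2.2] *Let $\alpha>1$ and let $F$ be differentiable. If $\nabla M_\alpha(x)=0$ and the Jacobian $\nabla F(x)$ is positive definite, then $x$ solves NCP.*

The proof in [2] combines a gradient formula with three lemmas. The central lemma is a sign inequality, which is verified in four cases. Jiang [3] extended the result to uniform $P$-functions, and Facchinei and Kanzow [4] found a necessary and sufficient condition for a given stationary point to be a solution.

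The shortest earlier proof known to us comes from the D-gap function of Peng [5] and of Yamashita, Taji and Fukushima [6]; see [7, Section 10.3] and the summary in [8, Section 3]. That proof applies to general variational inequalities. To obtain Theorem 1.1 from it, one identifies $M_\alpha$ with a difference of two regularized gap functions and differentiates them. One then adds two instances of the projection inequality, and finishes with the characterization of solutions as fixed points of a projection.

In this paper we differentiate (1) directly, in variables that make the sign inequality evident. The argument ends by exhibiting $x$ and $\alpha F(x)$ as the negative and positive parts of a single vector, so that the three conditions of NCP can be read off. None of the results mentioned above is used.

## 2 Main Results

Write $z_-=(-z)_+$. Every vector $z$ satisfies

$$z=z_+-z_-,\qquad z_+\ge0,\qquad z_-\ge0,\qquad z_+^Tz_-=0.\tag{2}$$

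Our variables are

$$u=\alpha F(x)-x,\qquad v=\alpha x-F(x).$$

**Lemma 2.1** *Let $\alpha>0$, and let $F$ be differentiable at $x$ with Jacobian $J$. Then*

$$\alpha\nabla M_\alpha(x)=(u_+-\alpha v_-)+J^T(v_+-\alpha u_-).\tag{3}$$

**Proof.** By (1),

$$\alpha M_\alpha(x)=\Big(\alpha x^TF(x)-\tfrac12\|x\|^2-\tfrac12\|F(x)\|^2\Big)+\tfrac12\|u_-\|^2+\tfrac12\|v_-\|^2.$$

The function $\frac12\|z_-\|^2$ has gradient $-z_-$, so the chain rule gives

$$\alpha\nabla M_\alpha(x)=(u+J^Tv)+(I-\alpha J^T)u_-+(J^T-\alpha I)v_-.$$

This is (3), because $u+u_-=u_+$ and $v+v_-=v_+$. □

The following statement contains Theorem 1.1.

**Theorem 2.1** *Let $\alpha>0$, $\alpha\ne1$, and let $F$ be differentiable at $x$ with positive definite Jacobian $J$. If $\nabla M_\alpha(x)=0$, then $x$ solves NCP.*

**Proof.** Take the inner product of (3) with $h=v_+-\alpha u_-$. Since $u_+^Tu_-=v_+^Tv_-=0$, we get

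$$0=u_+^Tv_++\alpha^2u_-^Tv_-+h^TJh.\tag{4}$$

The first two terms are nonnegative, so $h=0$, that is, $v_+=\alpha u_-$. Then (3) gives $u_+=\alpha v_-$. Hence

$$(\alpha^2-1)x=u+\alpha v=(u_+-\alpha v_-)+(\alpha v_+-u_-)=(\alpha^2-1)u_-.$$

Thus $x=u_-$ and $\alpha F(x)=u+x=u_+$. By (2), $x$ solves NCP. □

In particular, if $\alpha>1$ and $F$ has a positive definite Jacobian everywhere, then every stationary point is a solution, which is [2, Theorem 2.3]. The value $\alpha=1$ must be excluded, since $M_1$ vanishes identically.

Formula (3) also explains why the theorem holds. Each of the pairs

$$(z,w)=(\alpha u_-,\,u_+)\qquad\text{and}\qquad(z,w)=(v_+,\,\alpha v_-)$$

consists of two orthogonal nonnegative vectors, and $\alpha\nabla M_\alpha(x)$ is the difference between the values of $w-J^Tz$ at these pairs. So $x$ is stationary precisely when *both pairs solve the same linear complementarity problem with matrix $J^T$*. Equation (4) is the classical argument that such a problem has at most one solution when $J$ is positive definite [9]. The two pairs therefore coincide, and this forces $x$ to solve NCP.

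Several ingredients are not ours. The idea of multiplying the gradient by $h$ is due to Yamashita and Fukushima, in whose notation $h=-\alpha G(x)+H(x)$. The first two terms of (4) add up to the quantity whose sign is determined case by case in [2, Lemma 2.2]. Up to positive factors, they are also the slacks in the two projection inequalities of the D-gap proof. Describing complementary pairs by positive and negative parts is a standard device, used for instance in Robinson's normal map [10]. The simplification lies in writing the gradient in the form (3), after which both the sign inequality and the complementarity of $x$ and $F(x)$ follow from (2).

## 3 $P$-matrix Jacobians

The proof of Theorem 1.1 does not depend on this section. Here we use (3) to determine how far its hypothesis on the Jacobian can be weakened.

A square matrix $A$ is a $P$-matrix if all its principal minors are positive. We apply the sign reversal criterion of Fiedler and Pták [9, Theorem 3.3.4] to $A^T$, which has the same principal minors. It states that $A$ is a $P$-matrix if and only if

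$$h_i(A^Th)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad h=0.\tag{5}$$

The implication (a) ⇒ (b) below is known; see [3, 4]. The converse is a counterpart, in terms of the Jacobian alone, of the necessary condition in [4].

**Theorem 3.1** *For $\alpha>1$ and an $n\times n$ matrix $A$, statements (a) and (b) are equivalent.*

(a) *$A$ is a $P$-matrix.*

(b) *For every mapping $F$ and every point $\bar x$ at which $F$ is differentiable with Jacobian $A$, the equation $\nabla M_\alpha(\bar x)=0$ implies that $\bar x$ solves NCP.*

**Proof.** Assume (a), and let $\bar x$ be a stationary point with $\nabla F(\bar x)=A$. Multiplying (3) by $h=v_+-\alpha u_-$ componentwise gives

$$0=(u_+)_i(v_+)_i+\alpha^2(u_-)_i(v_-)_i+h_i(A^Th)_i\qquad\text{for all } i.$$

Hence $h=0$ by (5), and the rest of the proof of Theorem 2.1 applies unchanged.

Now suppose that (a) fails. By (5), there is $h\neq0$ such that $g=-A^Th$ satisfies $g_ih_i\ge0$ for all $i$. Set

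$$u=g_+-h_-/\alpha,\qquad v=h_+-g_-/\alpha.$$

The vectors $g_+$ and $h_-$ have disjoint supports, and so do $h_+$ and $g_-$. Therefore $u_+=g_+$, $\alpha u_-=h_-$, $v_+=h_+$ and $\alpha v_-=g_-$. Define

$$\bar x=\frac{u+\alpha v}{\alpha^2-1},\qquad F(x)=\frac{\alpha u+v}{\alpha^2-1}+A(x-\bar x).$$

Then $\alpha F(\bar x)-\bar x=u$ and $\alpha\bar x-F(\bar x)=v$, so (3) gives $\alpha\nabla M_\alpha(\bar x)=g+A^Th=0$.

If $\bar x$ solved NCP, then $\bar x$ and $F(\bar x)$ would be nonnegative with disjoint supports. This would give $u_-=\bar x$ and $v_+=\alpha\bar x$, and hence $h=v_+-\alpha u_-=0$, a contradiction. Thus (b) fails, even for an affine mapping. □

## 4 Conclusion

Once the gradient of $M_\alpha$ is expressed through the positive and negative parts of $\alpha F(x)-x$ and $\alpha x-F(x)$, the theorem of Yamashita and Fukushima follows from one inner product and one substitution. In these variables it is the uniqueness property of a positive definite linear complementarity problem. For $\alpha>1$, the same formula shows that positive definiteness can be relaxed to the $P$-matrix property, and to no weaker condition on the Jacobian at the point alone.
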